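# Coupled α-clustering can take exponentially many iterations on a line

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coupled $k$-means represents each cluster of histograms by two dual centroids and assigns the data with a mixed $\alpha$-divergence. Its updates are in closed form, and it always terminates. We show that termination can be exponentially slow even when the histograms have a single bin. Over $n\ge 6k$ weighted one-bin histograms and arbitrary initial centroid pairs, the worst-case number of iterations with $k\ge3$ clusters is $(n/k)^{\Theta(k)}$. This holds for every $\alpha\neq0$ when the mixing parameter is $\lambda=\frac12$, and for every $0<\lambda<1$ when $|\alpha|\ge1$. For those of these parameters with $|\alpha|\le1$, we also obtain $2^{\Omega(n)}$ iterations on unweighted data with $k=\Theta(n)$. Earlier exponential lower bounds for $k$-means need two dimensions. Our one-bin runs start from pairs whose two centroids differ. With two bins and weights, we obtain $(n/k)^{\Omega(k)}$ iterations from the randomized mixed $\alpha$-seeding itself, with any fixed probability below one, for all $\alpha$ and $\lambda$.

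**Keywords:** $\alpha$-divergence, mixed divergence, dual centroids, $k$-means clustering, iteration complexity, lower bound.

## 1. Introduction: Motivation and background

### 1.1. Two centroids per cluster

Divergences between histograms are usually asymmetric, so a cluster has both a left-sided and a right-sided centroid. Symmetrizing the divergence leaves one centroid, which in general has to be computed numerically. Nock, Luosto and Kivinen [2] proposed to keep both sided centroids instead. Nielsen, Nock and Amari [1] developed this *coupled $k$-means* for the $\alpha$-divergences, together with a seeding procedure.

An iteration of coupled $k$-means costs about as much as an iteration of Lloyd's method [3], and the number of iterations is finite. We ask how far this finiteness guarantee can be improved. For a wide range of parameters, we show that counting the possible partitions gives the right bound, up to a constant factor in the exponent, already for one-dimensional data.

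### 1.2. Mixed α-divergences and coupled k-means

Put $\beta=\frac{1-\alpha}2$ and $\gamma=\frac{1+\alpha}2$. The $\alpha$-divergence between positive histograms with $d$ bins is

$$D_\alpha(p:q)=\frac1{\beta\gamma}\sum_{i=1}^d\left(\beta p^i+\gamma q^i-(p^i)^\beta(q^i)^\gamma\right).$$

Its limits at $\alpha=\pm1$ are the two sided extended Kullback-Leibler divergences.

**Definition 1 (Mixed cost [1,2]).** *Let $\lambda\in[0,1]$. A center is a pair $C=(l,r)$ of histograms. The cost of a histogram $h$ at $C$ is*

$$f_C(h)=M_{\lambda,\alpha}(l:h:r)=\lambda D_\alpha(l:h)+(1-\lambda)D_\alpha(h:r).$$

Summed over a weighted cluster, the two divergences are uniquely minimized when $l$ and $r$ are the bin-wise weighted power means of orders $\gamma$ and $\beta$, respectively. Order zero is the geometric mean. For frequency histograms, whose bins sum to one, these means are then normalized [1, Section 3].

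> **Algorithm 1: Coupled $k$-means [1]**
>
> **Input:** Weighted histograms and $k$ initial centers.
>
> **repeat**
> - *Assignment:* give each histogram to a center of least cost.
> - *Relocation:* replace each center by the two centroids of its cluster.
>
> **until** the relocation moves no center.

Ties go to the lowest index, and empty clusters are discarded. Neither occurs in our lower bounds.

### 1.3. Earlier bounds on the number of iterations

For Euclidean $k$-means, counting Voronoi partitions bounds the number of iterations by $n^{O(kd)}$ [4]. On the line, Har-Peled and Sadri [5] proved a lower bound $\Omega(n)$ and an upper bound $O(n\Delta^2)$, where $\Delta$ is the spread of the data. Arthur and Vassilvitskii [6] obtained $2^{\Omega(\sqrt n)}$ iterations in high dimension, also from randomly chosen centers.

The closest work is that of Vattani [7], who obtained $2^{\Omega(k)}$ iterations with $O(k)$ points in the plane. Manthey and Röglin [8] carried this bound over to smooth Bregman divergences by shrinking the data until the divergence is nearly quadratic. To our knowledge, no superpolynomial lower bound has been published for any of these methods on one-dimensional data.

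We borrow from Vattani the idea of a sequence of gadgets, each of which repeatedly restarts the next. Our gadgets are derived from a network of threshold units. Symmetric networks of this kind are known to admit exponentially long transients [9], although we use no result about them. The new steps are to simulate such a network with light data points, and to fit it on a line by nesting one cluster inside another.

### 1.4. Notations and paper overview

Throughout, $k\ge3$ and $L=\lfloor(k-1)/2\rfloor$. We write $\varphi_c(x)=(x^c-1)/c$, with $\varphi_0=\log$. Implied constants may depend on $\alpha$ and $\lambda$.

Section 2 states the result for one bin and proves its upper bound. Section 3 treats the mixed $\alpha$-seeding, and Section 4 concludes. Appendix A builds a counter from thresholds, and Appendix B simulates it by clustering. Appendices C and D complete the proofs of the two theorems.

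## 2. Coupled k-means on one-bin histograms

A positive histogram with one bin is a positive number. Let $T(n,k)$ be the largest number of iterations of Algorithm 1, over all sets of $n$ weighted positive numbers and all choices of $k$ initial centers.

**Theorem 1.** *Let $\alpha\ne0$ and $0<\lambda<1$, and assume that*

$$|\alpha|\ge1\qquad\text{or}\qquad\alpha(2\lambda-1)\le0.\tag{1}$$

*(i) For all $k\ge3$ and $n\ge6k$,*

$$\left\lfloor\frac n{3k}\right\rfloor^{\lfloor(k-1)/2\rfloor}\le T(n,k)\le\left(\frac{en}k\right)^{2k}.$$

*(ii) If moreover $|\alpha|\le1$, then for every $k\ge3$ there are $O(k)$ distinct positive integers of $O(k)$ bits, all of unit weight, and $k$ initial centers from which Algorithm 1 makes at least $2^{\lfloor(k-1)/2\rfloor}$ iterations.*

*(iii) Both lower bounds also hold, with the same numbers of points and the same weights, for frequency histograms with two bins.*

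**Remark 1.** Condition (1) always holds for $\lambda=\frac12$. For the mixed Kullback-Leibler divergence ($\alpha=\pm1$), all three parts apply to every $0<\lambda<1$.

The next lemma collects the properties of the one-bin cost that we need.

**Lemma 1.** *Let $0<\lambda<1$, and let $C=(l,r)$ and $\bar C=(\bar l,\bar r)$ be one-bin centers.*

*(a) We have*
$$\partial_lf_C(h)=-\lambda\varphi_\gamma(h/l),\qquad \partial_rf_C(h)=-(1-\lambda)\varphi_\beta(h/r),$$
$$f_C'(h)=-\lambda\varphi_\beta(l/h)-(1-\lambda)\varphi_\gamma(r/h).$$
*In particular, the cost grows when $l$ or $r$ moves away from $h$.*

*(b) The derivative of $f_C-f_{\bar C}$ changes sign at most once. It is negative everywhere if $l>\bar l$ and $r>\bar r$. If $\alpha>0$, $l>\bar l$ and $r<\bar r$, it is positive before its unique zero and negative afterwards, and $(f_C-f_{\bar C})(h)\to-\infty$ as $h\to\infty$.*

*(c) Let $C$ be the pair of centroids of a cluster of weight one. Adding weight $m$ at $q$ and relocating changes $f_C(p)$ by $-mK_C(p,q)+O(m^2)$, where*

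$$K_C(p,q)=\lambda\, l\,\varphi_\gamma(p/l)\varphi_\gamma(q/l)+(1-\lambda)\,r\,\varphi_\beta(p/r)\varphi_\beta(q/r).\tag{2}$$

**Proof.** Part (a) is direct differentiation. Since $\gamma-\beta=\alpha$, it gives

$$(f_C-f_{\bar C})'(h)=-h^{-\gamma}\Big[\lambda h^\alpha\big(\varphi_\beta(l)-\varphi_\beta(\bar l)\big)+(1-\lambda)\big(\varphi_\gamma(r)-\varphi_\gamma(\bar r)\big)\Big].$$

The bracket is monotone in $h$, and $\int_1^\infty h^{-\beta}\,dh$ diverges for $\alpha>0$. This proves (b). In (c), the power means move to first order by $ml\varphi_\gamma(q/l)$ and $mr\varphi_\beta(q/r)$, and we apply (a). □

**Proof of the upper bound in Theorem 1.** By Lemma 1(b), an assignment cannot give four increasing points alternately to two clusters. Every partition produced is therefore noncrossing. There are $\frac1n\binom nj\binom n{j-1}$ noncrossing partitions of $n$ ordered points into $j$ blocks [10].

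The loss after a relocation depends only on the partition. It decreases strictly in every iteration that moves a center, so these iterations produce distinct partitions. Hence

$$T(n,k)\le1+\sum_{j=1}^k\frac1n\binom nj\binom n{j-1}\le\Bigg(\sum_{j=0}^k\binom nj\Bigg)^2\le\left(\frac{en}k\right)^{2k}.\qquad\square$$

**Remark 2.** Noncrossing clusters need not be intervals. Take $\alpha=1$ and $\lambda=\frac12$. Two points near $0.95$ and $100$, with weights near $0.989$ and $0.011$, have center $(l,r)=(2,1)$. A singleton cluster at $1.9$ beats this center only between about $1.38$ and $70$, so the nested partition is stable. Once it has neighbours on both sides, the outer cluster has more than two boundary points. Our construction uses three of them.

## 3. Coupled k-means after mixed α-seeding

The mixed $\alpha$-seeding of [1] adapts $k$-means++ [11]. It draws a first histogram uniformly, and each further one with probability proportional to its weight times its least current cost. A drawn histogram $h$ gives the center $(h,h)$.

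With one bin, such seeds never lead to nested clusters. Indeed, centers whose two coordinates are ordered in the same way produce intervals, by Lemma 1(b), and the centroids of disjoint intervals are again so ordered. Theorem 1 therefore concerns the general initialization allowed in [1, Algorithm 1]. With a second bin, the seeding does not prevent long runs.

**Theorem 2.** *Let $\alpha\in\mathbb R$, $\lambda\in[0,1]$ and $0<\eta<1$, and let $k\ge3$ and $N\ge2$ be integers. There is a weighted multiset of $O(kN/\eta)$ positive histograms with two bins on which Algorithm 1, started from the mixed $\alpha$-seeding, makes at least $N^{\lfloor(k-1)/2\rfloor}$ iterations with probability at least $1-\eta$.*

**Remark 3.** The proof gives the same statement for Lloyd's method after $k$-means++ seeding, on weighted points in the Euclidean plane.

## 4. Conclusion

Keeping two centroids makes every relocation explicit, but it allows clusters on a line to be nested. Under the hypotheses of Theorem 1, this makes the worst-case number of iterations $(n/k)^{\Theta(k)}$ for one-bin histograms. With two bins, the lower bound holds for all parameters, even after the mixed $\alpha$-seeding.

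We have not determined the constant in the exponent. Our one-bin lower bound also leaves open the range $0<|\alpha|<1$, $\alpha(2\lambda-1)>0$.

## Appendix A. A counter made of thresholds

Fix an integer $N\ge2$ and positive reals $s,s',t,b,G,H$ such that

$$H\ge2N,\qquad tH\ge2Ns',\qquad sH\ge4Nt,\tag{3}$$

$$b\le\min\{s,\ t/(4H)\},\qquad G\ge3H(s+t).\tag{4}$$

The counter has levels $i=1,\dots,L$. Level $i$ holds two variables,

$$X_i\in\{-H\}\cup\{0,1,\dots,2N\},\qquad Y_i\in\{0,2,\dots,2N\}.$$

Its *input* is $I_i=X_{i+1}-Y_{i+1}$. At the ends we fix $I_L=0$ and $X_0=2N$. Put

$$U_i=sX_i+tY_i+bX_{i-1}+GI_i,\qquad V_i=tX_i+s'Y_i-bX_{i-1}.$$

Define two increasing sequences of thresholds by $\tau_0=-sH-t$ and, for $0\le j<N$,

$$\tau_{2j+1}=2j(s+t)+b\left(2N-\tfrac12\right),\qquad\tau_{2j+2}=(2j+1)(s+t),\qquad\sigma_j=2j(s'+t)+\tfrac t2.$$

One step updates all levels simultaneously:

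- $X_i$ becomes the largest $m$ with $\tau_m<U_i$, or $-H$ if there is none;
- $Y_i$ becomes twice the number of $j$ with $\sigma_j<V_i$.

By (3) and (4), we always have $|bX_{i-1}|\le t/4$. A negative input is at most $-1$, and gives $U_i\le H(s+t)+t/4-G<\tau_0$. Thus **a negative input sets $X_i$ to $-H$**, whatever the state.

With zero input, we have the following transitions. In rows 3–5, $j<N$.

| Row | $(X_i,Y_i)$ | Condition | Next value |
|---|---|---|---|
| 1 | $(-H,\text{any})$ | none | $(0,0)$ |
| 2 | $(2j,2j)$ | $X_{i-1}<2N$ or $j=N$ | $(2j,2j)$ |
| 3 | $(2j,2j)$ | $X_{i-1}=2N$ | $(2j+1,2j)$ |
| 4 | $(2j+1,2j)$ | $X_{i-1}=2N$ | $(2j+1,2j+2)$ |
| 5 | $(2j+1,2j+2)$ | $X_{i-1}=2N$ | $(2j+2,2j+2)$ |

Here is the verification. Comparisons with thresholds that do not exist are omitted.

1. We have $\tau_0<-sH-t/4\le U_i\le-2Nt+t/4<\tau_1$ and $V_i\le t/4<\sigma_0$.
2. Here $U_i=2j(s+t)+bX_{i-1}\in(\tau_{2j},\tau_{2j+1})$. Also $|V_i-2j(s'+t)|\le t/4$, so $V_i\in(\sigma_{j-1},\sigma_j)$.
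3. Here $U_i=\tau_{2j+1}+b/2<\tau_{2j+2}$, and $V_i$ is as in row 2.
4. Here $U_i=\tau_{2j+1}+s+b/2=\tau_{2j+2}-(t-2Nb)$. Also $V_i=\sigma_j+t/2-2Nb\in(\sigma_j,\sigma_{j+1})$.
5. Here $U_i=\tau_{2j+2}+t+2Nb=\tau_{2j+3}-(s-b/2)$. Also $V_i=\sigma_j+2s'+t/2-2Nb\in(\sigma_j,\sigma_{j+1})$.

All these comparisons are strict. The possible values of $U_i$ and $V_i$ lie in a finite set that does not depend on $L$. After moving the thresholds by an arbitrarily small amount, we may therefore assume that none of these values equals a threshold.

**Lemma 2.** *Suppose that at some time $(X_i,Y_i)=(0,0)$ and, if $i>1$, $X_{i-1}=-H$. Suppose that from then on $I_i=0$ as long as $X_i<2N$. Then $X_i$ reaches $2N$. It first does so after at least $N^i$ steps, and at that time $Y_i=2N$.*

**Proof.** For $i=1$, rows 3, 4 and 5 apply in turn $N$ times, because $X_0=2N$.

Let $i>1$. Suppose that level $i$ is at $(2j,2j)$ with $j<N$, and that $X_{i-1}=-H$. By row 2, level $i$ stays there while $X_{i-1}<2N$, so level $i-1$ has zero input during this time.

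After one step, level $i-1$ is at $(0,0)$ by row 1. If $i>2$, then also $X_{i-2}=-H$, because the input of level $i-2$ was negative. By induction, $X_{i-1}$ first reaches $2N$ after at least $N^{i-1}$ further steps, and level $i-1$ is then at $(2N,2N)$.

In the next three steps, level $i$ follows rows 3, 4 and 5, and sends the inputs $0$, $1$ and $-1$ to level $i-1$. The first two keep $X_{i-1}=2N$, by row 2 and because a positive input only increases $U_{i-1}$. The third sets $X_{i-1}=-H$.

We are now in the initial situation with $j+1$ in place of $j$. Repeating this for $j=0,\dots,N-1$ proves the lemma. □

## Appendix B. Simulating the counter by clustering

This appendix applies to two costs. The first is the one-bin mixed cost, with the kernel (2). The second is $f_C(h)=\|h-c\|^2$ in the plane, where $c$ is the mean of the cluster. For the second cost, Lemma 1(c) holds with $K_C(p,q)=2\langle p-c,q-c\rangle$. Both kernels are positive semidefinite. We use the same letter for a cluster and its center.

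**Definition 2 (Chain).** *A chain consists of clusters $A_i,B_i$ and points $P_i,Q_i$, called gates, for $i\in\mathbb Z$. Each cluster is a finite set of weighted points, called anchors, of total weight one. Level $i+1$ is the image of level $i$ under a fixed dilation or translation that multiplies costs and kernels by some $\Lambda\ge1$. With the centers at the centroids of the anchors, we require:*

- *(C1) Each anchor has strictly least cost at its own cluster.*
- *(C2) The clusters of least cost are exactly $B_i,B_{i+1}$ at $P_i$, and exactly $B_i,A_i$ at $Q_i$. At each gate, the difference of these two costs has nonzero gradient.*
- *(C3) $K_{B_i}(p,q)<0$ for every two distinct points $p,q$ among $P_{i-1},Q_i,P_i$.*

Write $(p_0,p_1,p_2)=(P_{-1},Q_0,P_0)$ and $\kappa_{mj}=|K_{B_0}(p_m,p_j)|$. All these numbers are positive, by (C3) and semidefiniteness. Put $\kappa_A=K_{A_0}(Q_0,Q_0)\ge0$ and $\rho=\kappa_{02}/\kappa_{01}$. For $\theta\ge1$, define

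$$\begin{gathered}
s=\kappa_{22}+\Lambda\kappa_{00},\qquad t=\rho\kappa_{12},\qquad s'=\rho^2(\kappa_{11}+\kappa_A),\\
H=4N\max\left\{\frac{s'}t,\frac{s+t}{\kappa_{22}}\right\},\qquad b=\frac{\kappa_{02}}\theta,\qquad G=\theta\Lambda\kappa_{02}.
\end{gathered}\tag{5}$$

Since $s\ge\kappa_{22}$, conditions (3) hold. Conditions (4) hold for all large $\theta$.

**Lemma 3.** *Take a chain and a value of $\theta$ satisfying (4). Keep the anchors of the $k$ clusters $B_1,\dots,B_{L+1},A_1,\dots,A_{k-L-1}$. One can add $L(3N+1)$ points of arbitrarily small total weight so that the run started at the centers of these clusters has no ties and changes its partition at least $N^L$ times.*

**Proof.** We call the added points *tokens*. Let $\mu_i=\varepsilon\theta^{i-L}$, where $\varepsilon>0$ is small. For $1\le i\le L$, we place:

- $2N+1$ tokens near $P_i$, attached to $\tau_0,\dots,\tau_{2N}$, the first of weight $H\mu_i$ and the others of weight $\mu_i$;
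- $N$ tokens near $Q_i$, attached to $\sigma_0,\dots,\sigma_{N-1}$, each of weight $2\rho\mu_i$.

Every token will lie within $O(\varepsilon)$ of its gate.

*States as partitions.* In the partition that represents a state of the counter, the anchors are in their own clusters. Tokens $0,\dots,X_i$ of $P_i$ are in $B_i$ (none if $X_i=-H$), and the others are in $B_{i+1}$. The first $Y_i/2$ tokens of $Q_i$ are in $A_i$, and the others are in $B_i$. The weights are thus divided as follows:

$$\begin{aligned}
P_i:&\quad \mu_i(X_i+H)\ \text{ in }B_i, &&\mu_i(2N-X_i)\ \text{ in }B_{i+1};\\
Q_i:&\quad \rho\mu_iY_i\ \text{ in }A_i, &&\rho\mu_i(2N-Y_i)\ \text{ in }B_i.
\end{aligned}$$

*Costs after relocation.* Let $f_C$ be the cost defined by the anchors alone, and let $\hat f_C$ be the cost after relocation from such a partition. The centroids depend smoothly on weights and positions. By Lemma 1(c), for $h$ within $O(\varepsilon)$ of a gate $p$,

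$$\hat f_C(h)=f_C(h)-\sum_qm_{C,q}K_C(p,q)+O(\varepsilon^2),$$

where $m_{C,q}$ is the weight that $C$ holds at gate $q$.

Use the signs in (C3). Near $P_i$, the first-order correction to $f_{B_{i+1}}-f_{B_i}$ is $\Lambda^i\mu_i$ times

$$\begin{aligned}
&\kappa_{22}(X_i+H)-t(2N-Y_i)-b(2N-X_{i-1})\\
&\qquad-\Lambda\kappa_{00}(2N-X_i)+\mathbf 1_{i<L}\,G\big[(X_{i+1}+H)+(2N-Y_{i+1})\big].
\end{aligned}$$

The first line comes from $B_i$ and the second from $B_{i+1}$. The convention $X_0=2N$ accounts for the absence of tokens at $P_0$. This expression equals $U_i+c_i$, where

$$c_i=H\kappa_{22}-2N(t+b+\Lambda\kappa_{00})+\mathbf 1_{i<L}\,G(H+2N).$$

Near $Q_i$, the first-order correction to $f_{B_i}-f_{A_i}$ is $\Lambda^i\mu_i/\rho$ times

$$t(X_i+H)-\rho^2\kappa_{11}(2N-Y_i)+b(2N-X_{i-1})+\rho^2\kappa_AY_i=V_i+c',$$

where $c'=tH-2N\rho^2\kappa_{11}+2Nb$. The constants $c_i$ and $c'$ do not depend on the state.

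*Positions of the tokens.* Place the tokens attached to $\tau_m$ and to $\sigma_j$ at points $h$ satisfying, respectively,

$$(f_{B_{i+1}}-f_{B_i})(h)=-\Lambda^i\mu_i(\tau_m+c_i),\qquad(f_{B_i}-f_{A_i})(h)=-\frac{\Lambda^i\mu_i}\rho(\sigma_j+c').\tag{6}$$

By (C2), such points exist within $O(\varepsilon)$ of the gates. After relocation, the cost differences at these tokens are

$$\Lambda^i\mu_i\big(U_i-\tau_m+O(\varepsilon)\big)\qquad\text{and}\qquad\frac{\Lambda^i\mu_i}\rho\big(V_i-\sigma_j+O(\varepsilon)\big).$$

For small $\varepsilon$ they have the signs of $U_i-\tau_m$ and $V_i-\sigma_j$. By (C1) and (C2), no anchor changes cluster and no token goes to a third cluster. Each iteration therefore performs exactly one step of the counter, without ties.

*The first assignment.* This assignment uses the costs $f_C$, so it is decided by the signs in (6).

- We have $c'>0$ by (3), so every $Y_i$ is $0$.
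- We have $0\le c_L\le sH$ by (4) and (5). Hence $\tau_0+c_L<0<\tau_1+c_L$, and $X_L=0$.
- For $i<L$ we have $c_i\ge GH>-\tau_0$, so $X_i=-H$.

Lemma 2 now applies to level $L$. The state must change at every step until $X_L=2N$, since otherwise it would remain fixed forever. This gives at least $N^L$ changes. □

## Appendix C. Proof of the lower bounds in Theorem 1

Since $M_{\lambda,\alpha}(l:h:r)=M_{1-\lambda,-\alpha}(r:h:l)$, we may assume $\alpha>0$. Then $\beta<\frac12<\gamma$, and (1) says that $\alpha\ge1$ or $\lambda\le\frac12$.

**Lemma 4.** *There are a two-point cluster $B$ and a singleton cluster $A$ such that, for all large $\Lambda$, the clusters $B_i=\Lambda^iB$ and $A_i=\Lambda^iA$ form a chain on the line with suitable gates.*

**Proof.** *Step 1: the centers and the inner gate.* Fix $u_0\in(0,1)$ with $f_{(1,1)}(u_0)<u_0/2$. For small $\delta>0$, take the center $B=(l,r)=(1+\delta,1)$, and let $A$ be the singleton at $a=1+\delta-\delta^2$. We may assume that $f_B(u_0)<u_0/2$.

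We have $D_\alpha(p:q)=\frac12(p-q)^2+O(\delta^3)$ for $p,q=1+O(\delta)$. Hence, uniformly for $0\le y\le1$,

$$(f_B-f_A)(1+\delta y)=\tfrac12(1-\lambda)\delta^2(2y-1)+O(\delta^3).$$

So $f_B-f_A$ passes from negative to positive at a point $Q=1+\delta/2+O(\delta^2)$ of $(1,a)$. By Lemma 1(b), its derivative at $Q$ is positive, and it is negative on $(0,Q)$ and for all large $h$.

Next consider, for $0<u\le u_0$,

$$K_B(u,Q)=\lambda l\,\varphi_\gamma(u/l)\varphi_\gamma(Q/l)+(1-\lambda)\varphi_\beta(u)\varphi_\beta(Q).$$

If $\alpha\ge1$, then $\beta\le0$. The first term is bounded, so

$$K_B(u,Q)\to-\infty\quad\text{as }u\to0.\tag{7}$$

If $0<\alpha<1$, then as $\delta\to0$, uniformly in $u$,

$$K_B(u,Q)=\frac\delta2\Big(\lambda|\varphi_\gamma(u)|-(1-\lambda)|\varphi_\beta(u)|+o(1)\Big).$$

In this case $\lambda\le\frac12$, and

$$|\varphi_\beta(u)|-|\varphi_\gamma(u)|\ge\int_{u_0}^1\left(v^{\beta-1}-v^{\gamma-1}\right)dv>0.$$

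For small $\delta$ we therefore have

$$\sup_{0<u\le u_0}K_B(u,Q)<0.\tag{8}$$

We now fix $\delta$.

*Step 2: the anchors of $B$.* For $x\in[u_0,1]$ and $z>l$, give $x$ and $z$ the weights $1-\omega$ and $\omega$, where

$$\omega=\frac{|\varphi_\beta(x)|}{|\varphi_\beta(x)|+\varphi_\beta(z)}.$$

Their power mean of order $\beta$ is $1$. Their power mean of order $\gamma$ is $1$ when $x=1$. When $x=u_0$, it is at least $(\omega z^\gamma)^{1/\gamma}$, which tends to infinity with $z$ because $\varphi_\beta(z)=o(z^\gamma)$.

For large $z$, some $x\in(u_0,1)$ thus gives exactly the center $(1+\delta,1)$. Fix such a pair, with $z$ large enough that

$$f_B<f_A\quad\text{on }(0,Q)\cup[z,\infty).\tag{9}$$

*Step 3: the outer gate.* By Lemma 1(a), as $h\to\infty$ the ratio $f_B(h)/h$ tends to $\lambda/\beta+(1-\lambda)/\gamma>1$ if $\alpha<1$, and to infinity if $\alpha\ge1$.

By homogeneity, $f_{\Lambda B}(h)=\Lambda f_B(h/\Lambda)$. The difference $f_{\Lambda B}-f_B$ has negative derivative by Lemma 1(b). At any fixed $h$, it is positive for large $\Lambda$. At $h=u_0\Lambda$, it is negative for large $\Lambda$, because $f_B(u_0)<u_0/2$.

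It therefore has a unique zero $P$. This zero satisfies $P\to\infty$ as $\Lambda\to\infty$, and $u:=P/\Lambda<u_0$. Moreover,

$$\frac{f_B(u)}u=\frac{f_B(P)}P.\tag{10}$$

If $\alpha\ge1$, this forces $u\to0$. Put $P_i=\Lambda^iP$ and $Q_i=\Lambda^iQ$. For large $\Lambda$,

$$P_{-1}=u<x<1<Q<a<l<z<P=P_0.$$

*Step 4: the chain conditions.* Each difference $f_{B_{j+1}}-f_{B_j}$ is strictly decreasing and vanishes at $P_j$. So on $(P_{-1},P_0]$ the cluster $B_0$ is strictly best among the $B_j$, apart from its tie with $B_1$ at $P_0$. On this interval, (9) shows that $A_j$ is strictly worse than $B_j$ for every $j\ne0$.

By (9), $B_0$ beats $A_0$ at $x$, $z$ and $P$. The two tie at $Q$, and $A_0$ wins at $a$, where its cost is zero. We have already checked that the derivatives at $P$ and $Q$ are nonzero. Homogeneity now gives (C1) and (C2) at every level.

For (C3), both terms of $K_B(u,P)$ are negative, since $u<r<l<P$. We have $K_B(u,Q)<0$ by (7) or (8). Finally, $K_B(Q,P)<0$ for large $P$: its first term is negative and of order $P^\gamma$, while its second term is $o(P^\gamma)$. □

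**Proof of part (i).** Apply Lemma 3 to this chain, with $N=\lfloor n/(3k)\rfloor\ge2$ and $\theta$ large. There are $k+L+1$ anchors and $L(3N+1)$ tokens. Since $L\le(k-1)/2$, the total is at most

$$\tfrac k2(3N+4)\le3kN\le n.$$

To obtain exactly $n$ points, split an anchor into sufficiently close points that share its weight. □

**Proof of part (ii).** Let $0<\alpha\le1$ and $N=2$. We first show that $\theta=1$ satisfies (4) when $\Lambda$ is large.

Here $\beta\ge0$, so Lemma 1(a) gives $f_B(P)/P=O(\log\Lambda)$. Also $f_B(u)\ge f_B(u_0)>0$. Equation (10) then gives $1/u=O(\log\Lambda)$, so $P=\Omega(\Lambda/\log\Lambda)$.

For $c\ge0$ and $v\le1$ we have $|\varphi_c(v)|\le\log(1/v)$. Hence $\kappa_{01}$ and $\sqrt{\kappa_{00}}$ are $O(\log\log\Lambda)$. By (7) and (8), $\kappa_{01}$ is bounded away from zero. The numbers $\kappa_{11}$ and $\kappa_A$ do not depend on $\Lambda$. With $\Phi=P^\gamma$, formula (2) and the inequality $2\gamma>1$ give

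$$\kappa_{02}=\Theta(\Phi),\qquad\kappa_{12}=\Theta(\Phi),\qquad\kappa_{22}=\Theta(\Phi^2),\qquad\Lambda\kappa_{00}=o(\Phi^2).$$

Thus $s=\Theta(\Phi^2)$, $t=O(\Phi^2)$ and $s'/t=O(1)$, so $H=O(1)$. With $\theta=1$,

$$\frac bs\to0,\qquad\frac bt=\frac{\kappa_{01}}{\kappa_{12}}\to0,\qquad\frac G{s+t}=\Theta\!\left(\frac\Lambda\Phi\right)\to\infty.$$

The last limit holds because $\Phi\le\Lambda^\gamma$ with $\gamma<1$ when $\alpha<1$, and $\Lambda/\Phi=1/u$ when $\alpha=1$. Fix a value of $\Lambda$ for which (4) holds.

Next we show that $\varepsilon$ in Lemma 3 can be chosen independently of $L$. The weights are now the same at every level. Apart from the ends, the positions repeat up to the factor $\Lambda$. In every state, each centroid is within a relative error $O(\varepsilon)$ of the corresponding centroid of the anchors, uniformly in $L$.

A point of level $i$ lies below both centroids of $B_{i+1}$, and these lie below all centroids of levels $i+2$ and higher. By Lemma 1(a), those higher clusters cost more than $B_{i+1}$. In the same way, the clusters of levels $i-2$ and lower cost more than $B_{i-1}$. So only three consecutive levels need to be compared.

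Up to scaling, the simulation therefore rests on a finite list of strict inequalities that does not depend on $L$. One value of $\varepsilon$ serves for all $L$. For the same reason, the run is unchanged when all weights and positions undergo relative perturbations below a constant independent of $L$.

Round the weights to positive multiples of $1/q$, for a large constant $q$, and replace each point of weight $m/q$ by $m$ copies of unit weight. This gives $O(k)$ points. Multiply all positions and initial centers by a large constant, and move the copies to distinct nearby integers. These integers are $O(\Lambda^{L+1})$, so they have $O(k)$ bits. The run still makes at least $2^L$ iterations. □

**Proof of part (iii).** Replace every data point and every initial centroid $h$ by $(\zeta h,1-\zeta h)$, with $\zeta>0$ small. For any cluster, the first bin of a normalized centroid is $\zeta(1+O(\zeta))$ times the corresponding one-bin centroid. Its second bin is $1-O(\zeta)$, so the second bin contributes $O(\zeta^2)$ to each cost.

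All costs, divided by $\zeta$, thus converge to the one-bin costs as $\zeta\to0$. The run consists of finitely many strict comparisons, so it is preserved for small $\zeta$. □

## Appendix D. Proof of Theorem 2

We first work in the Euclidean plane, with the singleton clusters and gates

$$B_i=(2i,0),\qquad A_i=(2i,1),\qquad P_i=\left(2i+1,-\tfrac12\right),\qquad Q_i=\left(2i,\tfrac12\right).$$

Conditions (C1) and (C2) are immediate. Seen from $B_i$, the three gates are at $(-1,-\frac12)$, $(0,\frac12)$ and $(1,-\frac12)$. Their pairwise inner products are $-\frac14$, $-\frac14$ and $-\frac34$, so (C3) holds. This is a chain with $\Lambda=1$. Apply Lemma 3 with $\theta$ large.

Split each of the $k$ anchors into $\lceil4N/\eta\rceil$ coincident copies that share its weight. There are at most $2kN$ tokens, so the uniform first draw is an anchor with probability at least $1-\eta/2$.

Suppose that fewer than $k$ seeds have been drawn, all at distinct anchors. The anchors already drawn contribute zero to the weighted cost, and each remaining anchor contributes at least one. All tokens together contribute $O(\varepsilon)$, with $k$ and $N$ fixed. For small $\varepsilon$, the $k$ seeds are therefore exactly the $k$ anchors with probability greater than $1-\eta$. In that event, Lemma 3 gives at least $N^L$ iterations.

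Finally, we shrink the instance as in [8]. Map a point $p$ to the positive histogram $(1,1)+\zeta p$. For a cluster with mean $c$, both sided centroids of its image are $(1,1)+\zeta c+O(\zeta^2)$. The mixed cost of the image of $p$ is then

$$\tfrac12\zeta^2\|p-c\|^2+O(\zeta^3),$$

for all $\alpha$ and $\lambda$. As $\zeta\to0$, the seeding probabilities converge to the Euclidean ones, and the finitely many strict comparisons of the run are preserved. A sufficiently small $\zeta$ proves the theorem. □
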